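# A SHORT CONVERGENCE PROOF FOR A SELF-ADAPTIVE PROJECTION METHOD, WITH A CORRECTED UPDATE FOR $T\neq I$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem, Noor, Khalfaoui and Sheng proposed a self-adaptive projection method for finding $u\in\mathbb R^n$ with

$$Q(u)\in\Omega,\qquad \langle v-Q(u),Tu\rangle\geqslant0,\qquad\forall v\in\Omega .$$

They stated that it converges whenever $\Omega$ is closed and convex, $T$ is nonexpansive, $Q$ is Lipschitz continuous and strongly monotone with respect to $T$, and a solution exists. We show that this statement is false for general $T$. Under the same assumptions we give a short proof of global linear convergence for a corrected update, which solves an equation in $T$ and is exactly the published update when $T=I$. The proof follows a single residual that contracts at every iteration, and needs no summability condition on the step-size adjustments.

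*Mathematics subject classification (2010):* 90C33, 49J40.

*Keywords and phrases:* Variant variational inequalities, projection method, self-adaptive step size, linear convergence.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_\Omega$. The classical variational inequality for a map $F$ asks for $u\in\Omega$ with $\langle v-u,F(u)\rangle\geqslant0$ for all $v\in\Omega$. Its solutions are the fixed points of $u\mapsto P_\Omega[u-\beta F(u)]$, and iterating this map is Goldstein's method [4]. Self-adaptive rules for choosing $\beta$ were developed by He, Yang, Meng and Han [8] and by Han and Sun [5].

Our subject is the more general problem, going back to Noor [10], of finding $u\in\mathbb R^n$ with

$$Q(u)\in\Omega,\qquad\langle v-Q(u),Tu\rangle\geqslant0,\qquad\forall v\in\Omega, \tag{1.1}$$

where $Q,T:\mathbb R^n\to\mathbb R^n$. For $T=I$, methods of Goldstein's type were given by He [7] and by Li and Yuan [9]. For general $T$, Bnouhachem, Noor, Khalfaoui and Sheng [1] used the function

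$$r(u,\beta):=\frac1\beta\{Q(u)-P_\Omega[Q(u)-\beta Tu]\},\qquad\beta>0,$$

and the update

$$u^{k+1}=u^k-r(u^k,\beta_{k+1}), \tag{1.2}$$

with $\beta_{k+1}$ found by backtracking. Their main result [1, Theorem 4.2] asserts global convergence.

For general $T$ that assertion cannot be proved, because it is false. If $\Omega=\mathbb R$ and $T=Q=-I$, all the hypotheses of [1] hold and the only solution is $0$, yet (1.2) reads $u^{k+1}=2u^k$. Section 5 gives a counterexample with $T$ arbitrarily close to $I$. The difficulty lies in the identity [1, (4.2)], on which the published proof rests. That identity is equivalent not to (1.2) but to

$$Tu^{k+1}=Tu^k-r(u^k,\beta_{k+1}). \tag{1.3}$$

The two updates coincide when $T=I$, as in all the experiments of [1]. We prove the convergence theorem for (1.3), for every $T$ allowed in [1] and with an explicit linear rate. In particular, we prove it for the published method when $T=I$.

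The argument of [1] follows $\|r(u^k,\beta_k)\|$, and so has to account for each change of $\beta_k$. We follow instead the size of a shift of $Q$ that makes $u^k$ an exact solution. This device comes from the analysis of the proximal gradient method, where the shift is the residual gradient of Taylor, Hendrickx and Glineur [11, Theorem 3.2]. The chain of two inequalities that we use was given in that setting by Zhang and Zhang [12, Theorem 3.1]. The tangent residual of Cai, Oikonomou and Zheng [2] is a related quantity. The theorems in [11, 12] concern gradients and a constant step bounded in terms of the Lipschitz constant. Our observation is that the backtracking test of [1] can replace both restrictions. None of these results is assumed below.

Our standing assumptions are those of [1]: problem (1.1) has a solution $u^*$, and there are $\alpha,L>0$ such that, for all $x,y\in\mathbb R^n$,

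$$\begin{gathered}\langle Tx-Ty,Q(x)-Q(y)\rangle\geqslant\alpha\|x-y\|^2,\\ \|Q(x)-Q(y)\|\leqslant L\|x-y\|,\qquad\|Tx-Ty\|\leqslant\|x-y\|.\end{gathered} \tag{1.4}$$

## 2. Preliminaries

This section contains the facts about projections that we need. Call $(p,w)$ a *normal pair* if $p\in\Omega$ and $\langle v-p,w\rangle\geqslant0$ for all $v\in\Omega$. Thus $u$ solves (1.1) exactly when $(Q(u),Tu)$ is a normal pair.

**LEMMA 2.1.** *Any two normal pairs $(p,w)$ and $(p',w')$ satisfy*

$$\langle p-p',w-w'\rangle\leqslant0. \tag{2.1}$$

*Moreover, for all $u\in\mathbb R^n$ and $\beta>0$,*

$$\big(Q(u)-\beta r(u,\beta),\ Tu-r(u,\beta)\big)\quad\text{is a normal pair.} \tag{2.2}$$

*Proof.* Adding $\langle p'-p,w\rangle\geqslant0$ and $\langle p-p',w'\rangle\geqslant0$ gives (2.1). The pair in (2.2) is $(p,(p-z)/\beta)$ with $z=Q(u)-\beta Tu$ and $p=P_\Omega[z]$. It is normal by the optimality condition for the nearest point: $\langle v-p,p-z\rangle\geqslant0$ for all $v\in\Omega$. □

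The next lemma says that a shift $e$ which makes $u$ a solution controls both the residual and the error. For the proximal gradient method, the first bound corresponds to [3, Theorem 3.5] and the second to [11, Proposition 4.1].

**LEMMA 2.2.** *If $(Q(u)-e,Tu)$ is a normal pair, then*

$$\beta\|r(u,\beta)\|\leqslant\|e\|\quad\text{for every }\beta>0,\qquad\text{and}\qquad\alpha\|u-u^*\|\leqslant\|e\|.$$

*In particular, taking $e=0$, the solution of (1.1) is unique.*

*Proof.* Write $r=r(u,\beta)$. Applying (2.1) to the given pair and the pair (2.2) gives $\langle\beta r-e,r\rangle\leqslant0$. Hence $\beta\|r\|^2\leqslant\|e\|\,\|r\|$.

Applying (2.1) to the given pair and $(Q(u^*),Tu^*)$, and using (1.4), gives

$$\alpha\|u-u^*\|^2\leqslant\langle Q(u)-Q(u^*),Tu-Tu^*\rangle\leqslant\langle e,Tu-Tu^*\rangle\leqslant\|e\|\,\|u-u^*\|.\qquad\square$$

## 3. Self-adaptive Method

We now state the method and check that its backtracking ends.

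**ALGORITHM 3.1.**

*Step 0.* Choose $u^0\in\mathbb R^n$, $\beta_0>0$, $\varepsilon>0$ and $\delta,\mu\in(0,1)$. Put $\gamma_0=\beta_0$ and $k=0$.

*Step 1.* Stop if $\|r(u^k,1)\|\leqslant\varepsilon$.

*Step 2.* Let $\beta_{k+1}$ be the first of the numbers $\gamma_k,\ \gamma_k/\mu,\ \gamma_k/\mu^2,\dots$ for which the point $u^{k+1}$ defined by (1.3) satisfies

$$\|Q(u^k)-Q(u^{k+1})\|^2\leqslant(2-\delta)\beta_{k+1}\langle Tu^k-Tu^{k+1},Q(u^k)-Q(u^{k+1})\rangle. \tag{3.1}$$

*Step 3.* Choose any $\gamma_{k+1}\in(0,\beta_{k+1}]$, increase $k$ by one, and return to Step 1.

**REMARK 3.1.** The test (3.1) is that of [1]. There, Step 3 selects either $\beta_{k+1}$ or $\beta_{k+1}/(1+\eta_{k+1})$, where $\eta_k>0$ and $\sum\eta_k<\infty$. Both choices are allowed here, so for $T=I$ every run of the published algorithm is a run of Algorithm 3.1.

**REMARK 3.2.** Equation (1.3) determines $u^{k+1}$ because $T$ is bijective. For $T=I$ there is nothing to check. In general, (1.4) gives $\alpha\|x-y\|\leqslant L\|Tx-Ty\|$, so the continuous map $T$ is injective and has closed range. By invariance of domain [6, Theorem 2B.3], a continuous injective map $\mathbb R^n\to\mathbb R^n$ has open range. The range is therefore all of $\mathbb R^n$.

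**LEMMA 3.1.** *Step 2 ends after finitely many trials, and for all $k$,*

$$\beta_k\leqslant B:=\max\Big\{\beta_0,\ \frac{L^2}{(2-\delta)\alpha\mu}\Big\}.$$

*Proof.* By (1.4), the test (3.1) holds for any two points once the trial value is at least $L^2/((2-\delta)\alpha)$. So the search ends. If the first trial is accepted, then $\beta_{k+1}=\gamma_k\leqslant\beta_k$. Otherwise $\mu\beta_{k+1}$ was rejected, so $\mu\beta_{k+1}<L^2/((2-\delta)\alpha)$. The bound follows by induction. □

Since (1.4) forces $\alpha\leqslant L$, we have $B>\alpha/(2-\delta)\geqslant\delta\alpha$. Hence

$$\theta:=\Big(1-\frac{\delta\alpha}{B}\Big)^{1/2}\in(0,1).$$

## 4. Convergence Analysis

Convergence follows from Lemma 2.2 and one expansion of a square. For $k\geqslant0$, put

$$e^{k+1}:=Q(u^{k+1})-P_\Omega[Q(u^k)-\beta_{k+1}Tu^k].$$

**THEOREM 4.1.** *Under (1.4), each iteration of Algorithm 3.1 yields a normal pair $(Q(u^{k+1})-e^{k+1},Tu^{k+1})$, and*

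$$\|e^{k+1}\|\leqslant\theta\,\beta_{k+1}\|r(u^k,\beta_{k+1})\|. \tag{4.1}$$

*Proof.* Write $\beta=\beta_{k+1}$, $r=r(u^k,\beta)$ and $q=Q(u^k)-Q(u^{k+1})$. Then $e^{k+1}=\beta r-q$, and $r=Tu^k-Tu^{k+1}$ by (1.3). So the pair in question is $(Q(u^k)-\beta r,\,Tu^k-r)$, which is normal by (2.2).

By (1.4), $\langle r,q\rangle\geqslant\alpha\|u^k-u^{k+1}\|^2\geqslant\alpha\|r\|^2$. Using (3.1) and then $\beta\leqslant B$, we obtain

$$\begin{aligned}\|e^{k+1}\|^2&=\beta^2\|r\|^2-2\beta\langle r,q\rangle+\|q\|^2\\&\leqslant\beta^2\|r\|^2-\delta\beta\langle r,q\rangle\leqslant\Big(1-\frac{\delta\alpha}{\beta}\Big)\beta^2\|r\|^2\leqslant\theta^2\beta^2\|r\|^2.\qquad\square\end{aligned}$$

**THEOREM 4.2.** *Assume (1.4), and let $u^*$ solve (1.1). From any starting point, the iterates of Algorithm 3.1 satisfy*

$$\max\big\{\alpha\|u^k-u^*\|,\ \|r(u^k,1)\|\big\}\leqslant\theta^k\beta_1\|r(u^0,\beta_1)\|,\qquad k\geqslant1.$$

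*Thus the algorithm stops after finitely many iterations. If the stopping test is omitted, $u^k$ converges R-linearly to the unique solution $u^*$. For $T=I$, these conclusions hold for the method of [1] as published.*

*Proof.* For $k\geqslant1$, Theorem 4.1 shows that Lemma 2.2 applies to $u^k$ and $e^k$. With (4.1), this gives

$$\|e^{k+1}\|\leqslant\theta\,\beta_{k+1}\|r(u^k,\beta_{k+1})\|\leqslant\theta\|e^k\|.$$

Starting from (4.1) with $k=0$, we get $\|e^k\|\leqslant\theta^k\beta_1\|r(u^0,\beta_1)\|$. By Lemma 2.2 again, both $\alpha\|u^k-u^*\|$ and $\|r(u^k,1)\|$ are at most $\|e^k\|$. □

## 5. A Counterexample

We show that the published update (1.2) can diverge even when $T$ is linear, strongly monotone and arbitrarily close to $I$.

Take $n=2$ and $\Omega=\{0\}$. Let $Q$ be the rotation through $\pi/2$ and $T$ the rotation through an angle $\varphi\in(0,\pi/2)$. Both maps are linear isometries, and

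$$\langle Tx,Q(x)\rangle=\sin\varphi\,\|x\|^2.$$

So (1.4) holds with $\alpha=\sin\varphi$ and $L=1$, and the only solution of (1.1) is $u^*=0$.

Here $r(u,\beta)=Q(u)/\beta$ is orthogonal to $u$. The update (1.2) therefore gives

$$\|u^{k+1}\|^2=\big(1+\beta_{k+1}^{-2}\big)\|u^k\|^2.$$

The proof of Lemma 3.1 does not use the form of the update, so the backtracking ends and $\beta_k\leqslant B$ here too. If $\|u^0\|>\varepsilon$, then $\|r(u^k,1)\|=\|u^k\|>\varepsilon$ for every $k$. The published method never stops, and $\|u^k\|\to\infty$. Finally, $\|T-I\|=2\sin(\varphi/2)$ tends to $0$ with $\varphi$.

## 6. Remarks

**Comparison with the original proof.** The expansion in Theorem 4.1 is essentially that of [1, (4.3)–(4.5)], applied to a different vector. The saving comes from Lemma 2.2, whose first bound holds for all $\beta$ at once, so that a change of step size costs nothing. The following parts of the original proof are no longer needed:

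- the two lemmas comparing $r(u,\beta)$ at different values of $\beta$;
- the nonexpansiveness of $I-P_\Omega$;
- the lower bound on $\beta_k$ and the infinite product $\prod(1+\eta_k)$;
- the closing argument with a Cauchy sequence and continuity.

**The residual estimate of [1].** Although we did not use it, the estimate of [1, Theorem 4.1] also follows for the update (1.3). Lemma 2.2 and (4.1) give

$$\|r(u^{k+1},\beta_{k+1})\|\leqslant\theta\|r(u^k,\beta_{k+1})\|.$$

Put $r=r(u^k,\beta_{k+1})$ and $r'=r(u^k,\beta_k)$. By the Cauchy–Schwarz inequality and Lemma 2.1,

$$\big(\beta_{k+1}\|r\|-\beta_k\|r'\|\big)\big(\|r\|-\|r'\|\big)\leqslant\langle\beta_{k+1}r-\beta_kr',\,r-r'\rangle\leqslant0.$$

Hence $\|r\|\leqslant\max\{1,\beta_k/\beta_{k+1}\}\|r'\|$. The published Step 3 ensures $\beta_k/\beta_{k+1}\leqslant1+\eta_k$, and therefore

$$\|r(u^{k+1},\beta_{k+1})\|\leqslant\theta(1+\eta_k)\|r(u^k,\beta_k)\|.$$

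This is the estimate of [1], with $B$ in place of $\beta_{\max}=L^2/((2-\delta)\alpha\mu)$. The two constants agree unless $\beta_0>\beta_{\max}$, a case that [1] overlooks.

**The cost of the correction.** For $T\neq I$, each trial in Step 2 requires solving an equation $Tu=w$. Work of this kind is inherent in the generality of (1.4), since for $\Omega=\mathbb R^n$ problem (1.1) is itself the equation $Tu=0$.
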